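# A Short Proof of the Complexity Borderline for the Bounded Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bounded knapsack problem with setups, an item is described by three parameters: its number of copies, its contribution per copy and its setup. Sural, Van Wassenhove and Potts proved that the problem is NP-hard when any one parameter equals 1 for all items, and solvable in linear time when any two parameters are common to all items. We give a simpler proof of this classification. One inequality settles the three hard cases, with integer data, and a count of copies settles the three easy ones.

Keywords: knapsack, setups, complexity

## 1 Introduction

An instance of the bounded knapsack problem with setups consists of a capacity $b$ and $n$ items. Item $i$ comes in $m_i$ copies, each of unit size and contribution $c_i$. None of these copies can be packed unless $a_i$ units of capacity are spent on a setup. If $x_i$ counts the packed copies and $y_i$ records the setup, the problem reads

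$$
\begin{aligned}
(P)\qquad \text{Maximize } & z=\sum_{i=1}^n c_ix_i\\
\text{subject to } & \sum_{i=1}^n (x_i+a_iy_i)\le b,\\
& 0\le x_i\le m_iy_i,\quad x_i\in\mathbb Z,\quad y_i\in\{0,1\},\qquad i=1,\dots,n.
\end{aligned}
$$

All data are nonnegative integers. We call $m_i+a_i$ the *size* of item $i$ and adopt the usual normalization

$$
\max_i\,(m_i+a_i)\le b<\sum_{i=1}^n(m_i+a_i). \tag{1}
$$

Problem $P$ was introduced by Sural, Van Wassenhove and Potts [7], with applications to capital budgeting, scheduling and lot sizing. Their main theoretical result (Section 2 of [7], including Theorems 1–3) locates the borderline between its hard and easy special cases.

They treat the three hard cases separately. For $m_i=1$ the problem is a 0-1 knapsack problem. For $c_i=1$, a case first settled by Kovalyov, Potts and Van Wassenhove [6], they give a reduction from Partition. Most of the work goes into $a_i=1$, for which theirs is the only proof known to us. It starts from Equal Cardinality Partition and adds a large constant to every number. Successive estimates then show that a solution of the target value sets up exactly half of the items and packs each of them completely. For the easy cases, they rank the items by a dominance lemma, proved by exchanges, and apply the method of Balas and Zemel [2].

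The device behind our hardness proof is to choose a linear rate that offsets a fixed charge exactly at full capacity. Florian, Lenstra and Rinnooy Kan [4] use it for capacitated production planning, and a similar argument appears in Aardal, van den Berg, Gijswijt and Li [1, Lemma 1] for facility location. The unit-setup instances of [7] also have contributions of this form, namely $1+1/m_i$. Our observation is that this choice is enough by itself. The cardinality condition, the added constant and the accompanying estimates can all be dropped, and what remains proves the three hard cases at once. For the easy cases, we replace the dominance lemma by a bound on the number of copies that fit.

Section 2 contains both proofs. They rely on two outside results only: Partition is NP-complete [5], and the median of $n$ elements of a totally ordered set can be found in $O(n)$ time [3]. Section 3 adds some remarks.

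## 2 Complexity analysis of problem *P*

### Hard special cases

We construct instances in which a completely packed item earns the same amount $\lambda$ per unit of capacity used, whichever item it is. A partly packed item earns less, since its setup is spread over fewer copies.

**Theorem 1** *Problem P is NP-hard under each of the following restrictions: (a) $m_i=1$ for all $i$; (b) $c_i=1$ for all $i$; (c) $a_i=1$ for all $i$.*

**Proof.** An instance of Partition consists of positive integers $\alpha_1,\dots,\alpha_n$. Writing $b$ for their sum, the question is whether $\sum_i 2\alpha_iy_i=b$ for some $y\in\{0,1\}^n$. We may assume that $2\alpha_i\le b$ for all $i$, since otherwise the answer is no.

Take $b$ as the capacity, let $L=\prod_{j}(2\alpha_j-1)$, and define the items and a constant $\lambda$ as follows.

| case | $m_i$ | $a_i$ | $c_i$ | $\lambda$ |
|---|---|---|---|---|
| (a) | $1$ | $2\alpha_i-1$ | $2\alpha_i$ | $1$ |
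| (b) | $\alpha_i$ | $\alpha_i$ | $1$ | $1/2$ |
| (c) | $2\alpha_i-1$ | $1$ | $L+L/(2\alpha_i-1)$ | $L$ |

The item data are positive integers. They can be computed in polynomial time, because the binary length of $L$ is at most the total length of its factors. In every row,

$$
m_i+a_i=2\alpha_i\qquad\text{and}\qquad c_i=\lambda\,(1+a_i/m_i).
$$

The first identity gives (1). The second shows that every feasible solution satisfies

$$
\frac z\lambda=\sum_{i=1}^n\Big(x_i+a_i\frac{x_i}{m_i}\Big)\ \le\ \sum_{i=1}^n(x_i+a_iy_i)\ \le\ b. \tag{2}
$$

If $z\ge\lambda b$, both inequalities are tight. As every $a_i$ is positive, the first gives $x_i=m_iy_i$ for all $i$, and the second then reads $\sum_i2\alpha_iy_i=b$. Conversely, if $y$ solves Partition, then $x_i=m_iy_i$ is feasible and makes both inequalities tight. Thus the value $\lambda b$ can be reached if and only if the Partition instance has a solution. ∎

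Row (a) is the standard reduction from Partition to the 0-1 knapsack problem, and row (b) is the instance in Theorem 1 of [7]. Row (c) replaces the construction in Theorem 2 of [7]. The factor $L$ serves only to make the contributions integral.

### Easy special cases

When only one parameter varies, the greedy solution packs as many copies as possible, and it also packs the best ones. As usual, running time counts arithmetic operations and comparisons.

**Theorem 2** *Problem P can be solved in $O(n)$ time if two of the three parameters $c_i$, $m_i$, $a_i$ do not depend on $i$.*

**Proof.** Rank the items by the remaining parameter, breaking ties by input position, so that

$$
c_1\ge\dots\ge c_n,\qquad m_1\ge\dots\ge m_n,\qquad a_1\le\dots\le a_n. \tag{3}
$$

Put $M_k=\sum_{i\le k}m_i$ and $A_k=\sum_{i\le k}a_i$. Let $r$ be the first index with $M_r+A_r>b$, which exists by (1). The greedy solution packs items $1,\dots,r-1$ completely. If $t=b-A_r-M_{r-1}$ is positive, it also sets up item $r$ and packs $t$ of its copies. By the choice of $r$ we have $t<m_r$, and this solution is feasible. It contains

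$$
N=\max\{M_{r-1},\ b-A_r\}
$$

copies, and by (3) these are $N$ copies of largest contribution in the whole instance.

No feasible solution contains more than $N$ copies. With fewer than $r$ setups, at most $M_{r-1}$ copies are available. With $r$ or more setups, at most $b-A_r$ units of capacity remain for copies. Since contributions are nonnegative, the greedy solution is optimal.

To build this solution we need only identify item $r$ and compare each item with it. Following Balas and Zemel [2], we find item $r$ without sorting. Start with all items as candidates and with $d=b$. Find the candidate $j$ of median rank, and let $W$ be the total size of the candidates ranked before it.

- If $W>d$, keep only the candidates before $j$, and repeat.
- If $W+m_j+a_j\le d$, subtract $W+m_j+a_j$ from $d$, keep only the candidates after $j$, and repeat.
- Otherwise, stop and return $j$.

Throughout, the candidates are consecutive in rank, and $d$ equals $b$ minus the total size of the items preceding them. Hence the three cases are exactly $r<j$, $r>j$ and $r=j$. Each round takes time linear in the number of candidates [3] and either stops or discards at least half of them. The total time is therefore $O(n)$. ∎

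Theorems 1 and 2 together give the full classification of [7].

## 3 Concluding remarks

Each side of the borderline comes from one upper bound. In the hard cases it is the bound $\lambda b$ on the contribution, which is attained exactly when a partition exists. In the easy cases it is the bound $N$ on the number of copies, which the greedy solution always attains.

The proofs give slightly more than is stated. Neither bound uses the integrality of $x$, so both theorems remain true when the $x_i$ are continuous and the $y_i$ stay binary. Moreover, the optimality of the greedy solution needs only an ordering that satisfies (3), even if all three parameters vary.
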